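# Diverse Sources Make Every Probabilistic Context-Free Grammar Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory credits multi-source training of generative models with a saving in samples, assuming that maximum likelihood estimation can be carried out. This paper shows that multiple sources can also decide whether efficient training is possible at all. We consider sources that share an unknown probabilistic context-free grammar (PCFG) and differ in their unknown distributions over start symbols. When these distributions are diverse, our algorithm learns the sources in average total variation distance in polynomial time, using only unparsed strings and source labels. The grammar is in binary form and is otherwise arbitrary: it may be recursive, ambiguous and unidentifiable. For every grammar with $r$ nonterminals, $r$ randomly perturbed sources are diverse enough, and each further source then costs an optimal $O(r/\varepsilon^2)$ samples. In contrast, if learning parity with noise is hard, there are diverse families for which no efficient algorithm learns any one source from its own data, or learns the pooled data without labels.

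## 1 Introduction

Generative models are trained on many data sources at once, and a joint model often serves a source better than a model trained on that source alone. Wang et al. (2025) gave a statistical explanation. They split the parameters into a shared part and a source-specific part and bounded the error of maximum likelihood estimation (MLE). In each of their instantiations, joint training on $K$ sources improves the bound by a factor of at most $\sqrt K$.

That comparison presumes that the estimators can be computed. For sequence models with latent structure, computation is the main obstacle. Hidden Markov models (HMMs) already encode noisy parities (Kearns et al., 1994; Mossel and Roch, 2005). PCFGs, the standard model of hierarchical syntax, also hide the parse tree, and their parameters are generally not identifiable from strings (Hsu, Kakade and Liang, 2012). We therefore ask: *can training on several sources make an intractable class of generative models tractable?*

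Our first contribution is a positive answer for all PCFGs in binary form (Theorem 3.2). The only structural assumption is that the matrix of source-specific start distributions has a smallest singular value that is at least inverse polynomial. The learner does not know this matrix, sees no parse trees and makes no queries. To our knowledge, this is the first polynomial-time guarantee for learning PCFGs from strings that places no condition on the rule probabilities.

Technically, the source labels turn the inside recursion of the grammar into a linear relation between observable moments. The relation may be arbitrarily ill-conditioned, so estimating it and iterating does not control the error. We instead solve one least-squares problem for each string, over all of its substrings at once. Small residuals certify accuracy. Large residuals define a new statistic, which reveals a part of the relation that was still unknown.

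Our second contribution shows that the gain is due to the sources and their labels (Theorem 3.3). For some diverse families, learning from a single source, from $K^{1-\Omega(1)}$ sources, or from all sources without labels is cryptographically hard. Finally, Section 4 shows that diversity is generic and that later sources can be added at the optimal sample cost.

## 2 Problem formulation

**Elementary notation.** We write $[n]=\{1,\dots,n\}$ and $|x|$ for the length of a string. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $e_k$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $\Phi^+$ is a pseudoinverse. Running time counts real arithmetic operations, with singular value decomposition as a polynomial-time primitive.

### 2.1 Sources with a shared grammar

A grammar $\psi$ has $M$ terminals and $r$ nonterminals. Each nonterminal $B$ carries a probability distribution over rules $B\to a$ and $B\to\alpha\alpha'$. Here $a$ is a terminal, and each of $\alpha,\alpha'$ is a terminal or a nonterminal. We assume that derivations terminate almost surely. HMMs with a stopping probability are the special case with rules $B\to a$ and $B\to aC$.

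Let $\beta(x)\in\mathbb R^r$ list the probabilities with which the nonterminals derive $x$. Source $k\in[K]$ draws its start symbol from a distribution $\phi_k$ on $[r]$, so
$$p^*_{X|Y}(x|k)=\phi_k^\top\beta(x).$$
As in Wang et al. (2025), $\psi$ is shared and $\phi_k$ is source-specific. Both are unknown. For example, headlines, captions and running text might share a grammar while containing noun phrases, clauses and sentences in different proportions.

### 2.2 Training and evaluation

The data are $n$ independent copies of $(X,Y)$, where the label $Y$ has law $p_Y^*$. *Multi-source training* uses all labeled pairs. *Single-source training* fits source $k$ from the strings labeled $k$. *Pooled training* uses all strings and discards the labels. We measure the average total variation (TV) error
$$\mathcal R_{\overline{\rm TV}}(\hat p)=\mathbb E_Y\big[\mathrm{TV}(\hat p_{X|Y},p^*_{X|Y})\big].$$

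## 3 Computational advantage of multi-source training

### 3.1 Diversity of the sources

**Definition 3.1 ($\sigma$-diversity).** Let $\Phi\in\mathbb R^{K\times r}$ have entries $\Phi[k,B]=p^*_Y(k)\phi_k(B)$. The sources are $\sigma$-diverse if $\|\Phi v\|\ge\sigma\|v\|$ for all $v\in\mathbb R^r$.

This is the usual task-diversity condition of multi-task learning (Tripuraneni et al., 2020). It does not involve the rules. In particular, different nonterminals may generate identical or nearly identical distributions.

### 3.2 Guarantee for multi-source training

Fix a length cutoff $D\ge2$ and put $\Lambda=KMD/\sigma$.

**Theorem 3.2 (Polynomial-time learning of every grammar, proof in Appendix A).** There are an absolute constant $c$ and an algorithm with the following property. For $\varepsilon,\delta\in(0,1)$, the algorithm receives $K,M,D,\sigma,\varepsilon,\delta$ and
$$n=\big\lceil\Lambda^{c}\varepsilon^{-9}\log(2/\delta)\big\rceil$$
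samples from any $\sigma$-diverse sources with any shared grammar. It runs in time polynomial in $n$ and returns an autoregressive model $\hat p$ whose next-symbol probabilities are computable in polynomial time. With probability at least $1-\delta$,
$$\mathcal R_{\overline{\rm TV}}(\hat p)\le\varepsilon+\Pr(|X|>D).$$
The same holds if the samples come from any distribution within TV distance $\Lambda^{-c}\varepsilon^5$ of the law of $(X,Y)$.

For the comparison we use the *learning parity with noise* (LPN) assumption. Let $\xi\in\{0,1\}^\ell$ be a uniform secret. The assumption says that no polynomial-time algorithm distinguishes, with constant advantage, uniform samples from samples $(x,\langle\xi,x\rangle\oplus e)$, where $x$ is uniform and $e\sim\mathrm{Bernoulli}(1/10)$. A learner may output any model whose probabilities are computable in polynomial time up to a common factor. This includes autoregressive and energy-based models.

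**Theorem 3.3 (Hardness without many labeled sources, proof in Appendix B).** Assume LPN and fix $a\in(0,1]$. For each $d$ there is a class of source families with $K=r=2d+1$, $M=2$, strings of length at most $d+1$, and diversity $\sigma=1/(3r^{3/2})$, such that no $\mathrm{poly}(d)$-time learner performs either task below with probability $1/10$ on every family in the class.

1. Choose in advance at most $K^{1-a}$ sources and a target among them. From their labeled samples, learn the target to TV error $1/20$.
2. From unlabeled samples of all sources, learn the law of $X$ to TV error $1/20$.

The case $a=1$ is single-source training. Theorem 3.2 learns the same families in polynomial time, so the advantage of multi-source training is superpolynomial.

### 3.3 Outline of the algorithm

Let $p(x)=\Phi\beta(x)$, the vector of probabilities $\Pr(X=x,Y=k)$. In Chomsky normal form, there is a matrix $A$ such that for $|x|\ge2$,
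$$p(x)=A\sum_{x=x'x''}p(x')\otimes p(x'').$$
Averaging a test function over samples, and over concatenated pairs of samples, reveals the action of $A$ on one vector. The algorithm maintains a subspace on which $A$ is known accurately.

To evaluate a string, it linearizes the recursion around its estimates for shorter substrings. It then seeks values for all substrings that nearly satisfy the linearized recursion and nearly stay in the known subspace. It accepts the string if the residual, measured relative to estimated substring frequencies, is at most $\theta$.

The analysis has three parts, each stated here up to polynomial factors.

1. Accepted estimates have total error $\theta$. This is because residuals propagate through the true grammar, which is stable.
2. The average residual is $\theta^2$, the error of the linearization, unless the residuals supply a test that extends our knowledge of $A$.
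3. By Markov's inequality, newly rejected strings have mass $\theta$.

Rejected strings never enter a later linearization. Their masses therefore add up over the lengths without compounding.

## 4 Instantiations

### 4.1 Randomly perturbed sources

**Proposition 4.1 (Diversity is generic, proof in Appendix C.1).** Let $K\ge r$, let $p_Y^*$ be uniform, and let $\lambda\in(0,1]$. Suppose $\phi_k=(1-\lambda)\phi_k^\circ+\lambda\pi_k$, where the $\phi_k^\circ$ are arbitrary distributions and the $\pi_k$ are independent and uniform on the simplex. With probability at least $1-\delta$, the sources are $\sigma$-diverse with
$$\sigma=\frac{\lambda\delta^2}{16Kr^4}.$$

Hence $r$ generic sources make every grammar efficiently learnable. This remains true if each source emits complete sentences except for an inverse-polynomial fraction of fragments.

### 4.2 A source added after training

**Proposition 4.2 (Optimal cost of a new source, proof in Appendix C.2).** Suppose the model from Theorem 3.2 satisfies $\mathcal R_{\overline{\rm TV}}(\hat p)\le\sigma\varepsilon/(4\sqrt K)$. Consider a new source with the same grammar and any start distribution. It can be learned to TV error $O(\varepsilon)$ from $O(K/\varepsilon^2)$ of its strings, in polynomial time and with probability at least $0.9$.

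For $K=r$ this is optimal even when the grammar is known. If each nonterminal emits its own terminal, the new source is an arbitrary distribution on $r$ symbols, which needs $\Omega(r/\varepsilon^2)$ samples for $r\ge2$.

## 5 Related works

**Theory of multi-source learning.** Wang et al. (2025) and Tripuraneni et al. (2020) bound the statistical error of exact empirical optimizers. Computational gains from several input distributions are known for juntas (Arpe and Mossel, 2008) and parities (Abbe et al., 2023). Karchmer (2024) constructs computational separations between multimodal and unimodal learning. Theorem 3.2 covers a whole standard class of generative models. Theorem 3.3 adapts the parity automaton of Kearns et al. (1994).

**Learning grammars.** Spectral guarantees for latent-variable PCFGs require parse trees and singular value conditions on the grammar (Cohen et al., 2014). For unparsed strings, Hsu, Kakade and Liang (2012) treat restricted models, and Clark and Fijalkow (2020) prove consistency for anchored grammars. Bailly et al. (2013) formulate the problem as low-rank matrix completion. Parley et al. (2026) study uniform-depth grammars through local statistics.

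**Learning sequence models with queries.** HMMs are learnable from samples under rank conditions (Mossel and Roch, 2005; Hsu, Kakade and Zhang, 2012). Following Kakade et al. (2023), Liu and Moitra (2024) removed these conditions by using adaptive conditional queries. Golowich et al. (2025) learn models of low logit rank from logit queries.

Several of our ingredients have precedents. Growing a set of tests from failures goes back to Angluin (1987). Convex optimization at inference time is used to control error growth by Liu and Moitra and by Golowich et al. Our stopping argument is the standard elliptical potential bound. Etessami and Yannakakis (2009) apply Newton linearization to known grammars. The new steps here are to obtain tests from least-squares residuals using passive data, and to control the second-order error that branching creates.

## 6 Conclusion and discussion

Diverse labeled sources make every binary PCFG learnable in polynomial time, although single sources and unlabeled pools can be hard. This gives a computational reason for joint training and for keeping source labels.

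The result has limits. The polynomial is large, and the rate in $n$ is slower than the parametric rate. The output is an autoregressive model and does not recover the rules. Diversity requires every nonterminal to occur as a start symbol in some source. The hardness result concerns explicit sources, and we do not know whether one randomly perturbed source is hard. Neural sequence models are not covered.

## Appendix A. Proof of Theorem 3.2

### A.1 Preliminaries

**Normal form.** We may assume that binary rules contain only nonterminals. Otherwise, for each terminal $a$, add a nonterminal that derives only $a$ and a source that starts from it. The learner simulates these $M$ sources and gives them total label probability $1/2$, split equally. The new matrix is $\mathrm{diag}(\Phi/2,\mathrm{Id}/(2M))$. Applying the theorem to it with accuracy $\varepsilon/2$ gives the original claim.

**Patterns.** A *pattern* is a word $w=*^i\,u\,*^j$ of length between $1$ and $D$. The symbol $*$ is a wildcard, and the *core* $u$ is a possibly empty string. A pattern is *basic* if its core has length at most one.

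Let $\beta(w)$ be the sum of $\beta(x)$ over strings of length $|w|$ that match $w$, and put $p(w)=\Phi\beta(w)$.

A *shape* is the set of all patterns with a given length and given wildcard positions. There are at most $D^3$ shapes. A *span* $I$ is a nonempty interval of positions, and a pattern has at most $D^2$ spans. For $w$ in a shape $S$, the subpattern $w_I$ lies in a shape $S_I$ that depends only on $S$ and $I$.

For vector-valued functions on patterns, define
$$(F\star G)(w)=\sum_{w=w'w''}F(w')\otimes G(w''),$$
where both parts are nonempty. Let $R\in\mathbb R^{r\times r^2}$ contain the binary rule probabilities. On patterns of length at least two,
$$\beta=R(\beta\star\beta),\qquad p=A(p\star p),\qquad A:=\Phi R(\Phi^+\otimes\Phi^+).\tag{1}$$
The entries of $\Phi$ sum to one and the rows of $R$ sum to at most one. Hence $\sigma\le1$ and $\|A\|\le\sigma^{-2}$.

**Tests.** A *test* is a randomized function $f$ from strings to $[-1,1]$ that vanishes unless $2\le|x|\le D$. Write $\bar f(x)$ for its mean. For independent samples $(X,Y)$ and $(X',Y')$, put
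$$m_1(f)=\mathbb E[f(X)e_Y]=\sum_x\bar f(x)p(x),$$
$$m_2(f)=\mathbb E[f(XX')\,e_Y\otimes e_{Y'}]=\sum_x\bar f(x)(p\star p)(x).$$
By (1), $m_1(f)=Am_2(f)$. Their empirical versions $\hat m_1,\hat m_2$ have norm at most one.

**Parameters.** For a sufficiently large absolute constant $c_0$, set
$$\theta=\varepsilon\Lambda^{-c_0},\qquad\tau=\theta^2,\qquad H=\lceil4K^2\ln(2K/\tau)\rceil,\qquad\zeta=\frac{\sigma^2\tau^2}{2M\sqrt H}.$$
In particular, $\theta\le\sigma^3/(48MD^5)$. We write $a\lesssim b$ if $a\le\Lambda^{c'}b$ for an absolute constant $c'$ that does not depend on $c_0$.

Every expectation is estimated from fresh samples. Until Section A.6 we assume that all estimates are within $\zeta$ in Euclidean norm.

### A.2 The algorithm

For a string $u$, let $u^-$ and ${}^-u$ be $u$ without its last and its first symbol, respectively. By convention, $\emptyset^-=\emptyset$.

The algorithm implicitly defines a set of *accepted* patterns, estimates $\tilde p(w)$ on that set, and weights $s(u)\ge0$ on strings. The weights will satisfy
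$$s(\emptyset)=1,\qquad\sum_as(ua)\le s(u),\qquad\sum_as(au)\le s(u).\tag{2}$$
The *scale* of a pattern $w$ with core $u$ is $\nu(w)=s(u^-)$. By (2), every shape $S$ satisfies
$$\sum_{w\in S}\nu(w)\le M.\tag{3}$$

Initially, accept all basic patterns and let $\tilde p$ be their empirical frequency vectors. Then perform rounds $t=1,\dots,D$. In round $t$, take the nonbasic shapes $S$ with core length $t$ in order of increasing total length. For each one, run Steps 1–3, starting from an empty list of tests. Finish the round with Step 4.

**Step 1: estimate the operator.** Let $Z_1$ and $Z_2$ have columns $\hat m_1(f)$ and $\hat m_2(f)$ for the listed tests. Let $\Pi$ project onto the left singular vectors of $Z_2$ with singular value at least $\tau$. Put
$$\Pi^\perp=\mathrm{Id}-\Pi,\qquad\hat A=Z_1(\Pi Z_2)^+.$$
For the empty list, $\Pi=0$ and $\hat A=0$.

**Step 2: fit a pattern.** A pattern $w\in S$ is a *candidate* if $\nu(w)>0$ and all its proper subpatterns are accepted. Only basic patterns and candidates are ever accepted, so every subpattern of a candidate has positive scale.

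For a candidate $w$, introduce an unknown $b_I\in\mathbb R^K$ for each span. If $w_I$ is basic, put $\rho_I(b)=(b_I-\tilde p(w_I),0)$. Otherwise put
$$L_I(b)=\sum_{I=I'I''}\Big[b_{I'}\otimes\tilde p(w_{I''})+\tilde p(w_{I'})\otimes b_{I''}-\tilde p(w_{I'})\otimes\tilde p(w_{I''})\Big],$$
$$\rho_I(b)=\Big(b_I-\hat AL_I(b),\ (\Pi^\perp+\tau\,\mathrm{Id})L_I(b)\Big)\in\mathbb R^{K+K^2}.$$
The sum runs over splits of $I$ into a left and a right span. All residuals are affine in $b$. Solve the least-squares problem
$$J(w)^2=\min_b\sum_I\frac{\|\rho_I(b)\|^2}{\nu(w_I)^2}.$$
The minimizer $\hat b$ is unique, because the first components of the residuals form a triangular system.

Put $g_I(w)=\rho_I(\hat b)/(\nu(w_I)J(w))$, or zero if $J(w)=0$. Then $\|g_I(w)\|\le1$. The normal equations give
$$J(w)=\sum_I\frac{\langle g_I(w),\rho_I(b)\rangle}{\nu(w_I)}\qquad\text{for every }b.\tag{4}$$

**Step 3: look for a new test.** Fix a span $I$ and $v\in S_I$ with $\nu(v)>0$. There is a procedure that outputs each $w\in S$ satisfying $w_I=v$ with probability
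$$\frac{\nu(w)}{M\nu(v)},\tag{5}$$
and otherwise aborts. Let $u$ be the core of $v$. Let $h$ be the number of core positions of $S$ to the left of $I$, with $h=0$ if $u$ is empty.

- Starting from $u^-$, prepend $h$ symbols and then append symbols until the length is $t-1$. Move from $z$ to an extension $z'$ with probability $s(z')/s(z)$, and abort with the remaining probability. This is valid by (2).
- Append one uniform symbol, and let $w\in S$ have the resulting core. Abort unless $w_I=v$.

The ratios telescope to (5).

For each $I$ with $S_I$ nonbasic and each coordinate $j\in[K+K^2]$, define a test $f_{I,j}$. On a string of length $|I|$, it masks the wildcard positions to obtain $v\in S_I$ and draws $w$ by (5). It returns $g_I(w)[j]$ if $w$ is a candidate. In every other case, including $\nu(v)=0$, it returns zero.

Estimate $m_1$ and $m_2$ for all these tests. If some test has $\|\Pi^\perp\hat m_2(f_{I,j})\|>2\tau$, append one such test with its estimates and return to Step 1.

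Otherwise, store $(\Pi,\hat A)$ for $S$. Accept exactly the candidates with $J(w)\le\theta$, and let $\tilde p(w)$ be the value of $\hat b$ at the full span.

**Step 4: define the weights.** Call a string $u$ of length $t$ *complete* if every pattern with core $u$ is accepted. With $\gamma=1-1/(2D)$, put
$$s^\circ(u)=\gamma^t\max\Big\{0,\ \frac1D\sum_{w\text{ with core }u}\mathbf 1^\top\tilde p(w)\Big\}$$
for complete $u$, and $s^\circ(u)=0$ otherwise. Set $s(u)=s^\circ(u)$ if
$$\sum_as^\circ(u^-a)\le s(u^-)\quad\text{and}\quad\sum_as^\circ(a\,{}^-u)\le s({}^-u).\tag{6}$$
Otherwise set $s(u)=0$. This preserves (2).

**Evaluation.** Only the basic estimates and one pair $(\Pi,\hat A)$ per shape are stored. Everything else is computed on demand.

Given a core $u$, consider the strings whose interior, obtained by deleting both end symbols, is a substring of $u$. Include all strings of length at most two. This set has size $O(M^2D^2)$ and is closed under deleting or replacing an end symbol. It therefore contains every core on which Steps 2 and 4 for $u$ depend. Dynamic programming over this set computes acceptance, $\tilde p$ and $s$ in polynomial time. Each test also runs in polynomial time, and no test calls an earlier test.

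**Lemma A.1 (Termination and operator error).** The list never has more than $H$ tests, and always $\|\hat A-A\Pi\|\le\tau$.

*Proof.* Appending a column $z$ to $Z_2$ multiplies $\det(\mathrm{Id}+Z_2Z_2^\top/\tau^2)$ by
$$1+z^\top(\tau^2\mathrm{Id}+Z_2Z_2^\top)^{-1}z\ \ge\ 1+\frac{\|\Pi^\perp z\|^2}{2\tau^2}\ \ge\ 3.$$
After $h\ge1$ additions, $3^h\le(2h/\tau^2)^{K^2}$. Using $\ln h\le\ln(2K^2)+h/(2K^2)$ gives $h\le H$. This part does not require accurate estimates.

Since $Z_2(\Pi Z_2)^+=\Pi$, we have $\hat A-A\Pi=(Z_1-AZ_2)(\Pi Z_2)^+$. Each column of $Z_1-AZ_2$ has norm at most $2\sigma^{-2}\zeta$. The product therefore has norm at most $2\sqrt H\sigma^{-2}\zeta/\tau\le\tau$. ∎

### A.3 Accuracy on accepted patterns

Write $\Delta=\tilde p-p$ on accepted patterns.

**Lemma A.2 (Stability).** Every shape $S$ satisfies
$$\sum_{w\in S\text{ accepted}}\|\Delta(w)\|\le\eta:=12MD^2\sigma^{-3}\theta.$$

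*Proof.* **A majorant.** For accepted $v$, put
$$\omega(v)=3\sigma^{-3}\theta\,\nu(v)+\sigma^{-1}\|\Delta(v)\|\,\mathbb I(v\text{ is basic}),$$
and put $\omega(v)=0$ otherwise. By (3) and the choice of $\zeta$, the sum of $\omega$ over any shape is at most $\Omega:=4M\sigma^{-3}\theta$. Define nonnegative vectors $E(v)\in\mathbb R^r$ on all patterns by
$$E=R\,(E\star\beta+\beta\star E+3E\star E)+\omega\mathbf 1.\tag{7}$$
We claim that $\tilde d:=\Phi^+\Delta$ satisfies $|\tilde d(w)|\le E(w)$ entrywise for every accepted $w$.

This is immediate for basic $w$. For nonbasic $w$, induct on $|w|$. Let $\hat b$ be its minimizer and put $d_I=\Phi^+\hat b_I-\beta(w_I)$. We show $|d_I|\le E(w_I)$ by an inner induction on $|I|$. Acceptance gives $\|\rho_I(\hat b)\|\le\theta\nu(w_I)$.

If $w_I$ is basic, then $\|d_I\|\le\sigma^{-1}(\theta\nu(w_I)+\|\Delta(w_I)\|)\le\omega(w_I)$.

Otherwise let $L=L_I(\hat b)$. Both $\tau\|L\|$ and $\|\Pi^\perp L\|$ are at most $\|(\Pi^\perp+\tau\mathrm{Id})L\|$. Lemma A.1 gives
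$$\|\hat b_I-AL\|\le\|\hat b_I-\hat AL\|+\tau\|L\|+\sigma^{-2}\|\Pi^\perp L\|\le3\sigma^{-2}\theta\nu(w_I).\tag{8}$$
Apply $\Phi^+$, use $\Phi^+A=R(\Phi^+\otimes\Phi^+)$, and subtract (1). With primes marking the two parts of a split,
$$d_I=R\sum_{I=I'I''}\Big[d_{I'}\otimes(\beta''+\tilde d'')+(\beta'+\tilde d')\otimes d_{I''}-\tilde d'\otimes\tilde d''\Big]+\chi_I,$$
where $\|\chi_I\|\le\omega(w_I)$. The two induction hypotheses and $R\ge0$ bound this by (7). The full span proves the claim.

**Mass of the majorant.** Write $E(S)$ and $\beta(S)$ for sums over a shape. We prove $\|E(S)\|_\infty\le\alpha:=2D^2\Omega$ by induction on length. A split position factors $S$ as a product $S'\times S''$. Summing (7) gives
$$E(S)=R\sum_{\text{splits}}\big[E(S')\otimes\beta(S'')+\beta(S')\otimes E(S'')\big]+T(S),$$
where $T(S)\ge0$ and $\|T(S)\|_\infty\le\Omega+3D\alpha^2\le2\Omega$. The last inequality is $12D^5\Omega\le1$, which holds by the choice of $\theta$.

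Unrolling the linear part yields
$$E(S)=\sum_IO_{i(I),j(I)}\,T(S_I).$$
Here $i(I)$ and $j(I)$ count the positions to the left and right of $I$. The entry $O_{i,j}[B,C]$ is the total probability of partial derivation trees with root $B$ whose frontier consists of $i$ terminals, the nonterminal $C$, and $j$ terminals.

The derivation below $C$ terminates almost surely. Hence $\sum_CO_{i,j}[B,C]$ is the expected number of nonterminal nodes with exactly $i$ terminals to their left and $j$ to their right. Distinct nonterminal nodes have distinct spans, so this is at most one. Thus $\|E(S)\|_\infty\le2D^2\Omega$.

**Return to source coordinates.** Let $w$ be accepted and nonbasic. The range of $A$ lies in the range of $\Phi$. By (8), the component of $\Delta(w)$ orthogonal to the range of $\Phi$ has norm at most $\omega(w)$. Therefore
$$\|\Delta(w)\|\le\mathbf 1^\top\Phi E(w)+\omega(w).$$
This also holds for basic $w$. Summing over $S$ gives at most $\alpha+\Omega\le3D^2\Omega=\eta$. ∎

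### A.4 The average residual

**Lemma A.3 (Residuals are of second order).** When the algorithm finishes a nonbasic shape $S$,
$$\sum_{w\in S\text{ candidate}}\nu(w)J(w)\lesssim\theta^2.$$

*Proof.* Use (4) with the true values $b_I=p(w_I)$. The residual at $I$ then depends only on $v=w_I$. Call it $\rho^*(v)$. Multiplying by $\nu(w)$ and summing gives
$$\sum_w\nu(w)J(w)=M\sum_I\sum_{v\in S_I}\langle G_I(v),\rho^*(v)\rangle,\tag{9}$$
where
$$G_I(v)=\sum_{w\text{ candidate}:\ w_I=v}\frac{\nu(w)}{M\nu(v)}\,g_I(w).$$
If $v$ occurs at $I$ in no candidate, then $G_I(v)=0$ and its term is omitted. By (5), $\|G_I(v)\|\le1$.

If $S_I$ is basic, then $\rho^*(v)=(-\Delta(v),0)$, so the inner sum in (9) is at most $M\zeta\le\tau$.

Suppose $S_I$ is nonbasic. Put $P(v)=(p\star p)(v)$ and $Q(v)=(\Delta\star\Delta)(v)$. Expanding the definition gives $L_I(b)=P(v)-Q(v)$. Since $p(v)=AP(v)$,
$$\rho^*=(A\Pi^\perp P,\ \Pi^\perp P)+\Big((A\Pi-\hat A)P+\hat AQ,\ \ \tau P-(\Pi^\perp+\tau\mathrm{Id})Q\Big).\tag{10}$$

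The second term has norm at most $2\tau\|P\|+4\sigma^{-2}\|Q\|$. We have $\sum_v\|P(v)\|\le\Pr(|XX'|=|I|)\le1$. For every $v$ that occurs in a candidate, both parts of each split are accepted. Lemma A.2 therefore bounds the sum of $\|Q(v)\|$ over these $v$ by $D\eta^2$. So the second term contributes at most $2\tau+4\sigma^{-2}D\eta^2$ to the inner sum.

For the first term, the test $f_{I,j}$ has mean $G_I(v)[j]$ on every string matching $v$. Hence
$$\sum_{v\in S_I}G_I(v)[j]\,P(v)=m_2(f_{I,j}).$$
The stopping rule gives $\|\Pi^\perp m_2(f_{I,j})\|\le2\tau+\zeta\le3\tau$. Summing over $j$, the first term of (10) contributes at most $3(K+K^2)(1+\sigma^{-2})\tau$.

There are at most $D^2$ spans, $\tau=\theta^2$, and $\eta\lesssim\theta$. Substituting into (9) proves the lemma. ∎

### A.5 Probability of the discarded strings

Call a string $u$ of length at most $D$ *good* if $s(u)>0$, and *bad* otherwise. Nonempty good strings are complete. By (2), substrings of good strings are good.

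**Lemma A.4 (Coverage).** $\Pr(|X|\le D\text{ and }X\text{ is bad})\lesssim\theta$.

*Proof.* Put $s^*(\emptyset)=1$. For nonempty $u$, put
$$s^*(u)=\frac1D\sum_{w\text{ with core }u}\mathbf 1^\top p(w).$$
Thus $Ds^*(u)$ is the expected number of occurrences of $u$ in $X$, counted only when $|X|\le D$. In particular, $s^*$ satisfies (2).

For complete $u$, let $\kappa(u)=|s^\circ(u)-\gamma^{|u|}s^*(u)|$. Set $\kappa(u)=0$ for all other strings, including the empty one. Lemma A.2 gives
$$\sum_u\kappa(u)\le D^2\sqrt K\,\eta\lesssim\theta.$$
Note also that $\gamma^D\ge1/2$.

Every bad string contains a *minimal* bad string $u$, meaning that $u^-$ and ${}^-u$ are good. It suffices to show that the sum of $s^*$ over minimal bad strings is $\lesssim\theta$. There are three cases.

*Case 1: $u$ is not complete.* Let $w$ be a shortest unaccepted pattern with core $u$. Then $\nu(w)=s(u^-)>0$. Each proper subpattern has a good core, or has core $u$ and is shorter than $w$. All of them are therefore accepted. So $w$ is a candidate and $J(w)>\theta$. It follows that
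$$s^*(u)\le s^*(u^-)\le2\nu(w)+2\kappa(u^-)\le\frac{2\nu(w)J(w)}{\theta}+2\kappa(u^-).$$
Each $u^-$ arises from at most $M$ strings $u$. By Lemma A.3, the sum over this case is $\lesssim\theta$.

*Case 2: $u$ is complete and $s^\circ(u)=0$.* Then $s^*(u)\le2\kappa(u)$.

*Case 3: a condition in (6) fails.* Suppose the first one fails, and put $z=u^-$ and $t=|u|$. Since $z$ is good,
$$\gamma^{t-1}s^*(z)-\kappa(z)\le s(z)<\sum_as^\circ(za)\le\gamma^ts^*(z)+\sum_a\kappa(za).$$
Consequently,
$$\sum_as^*(za)\le s^*(z)\le4D\Big(\kappa(z)+\sum_a\kappa(za)\Big).$$
The sum over such $z$ is $\lesssim\theta$. The second condition is symmetric. ∎

### A.6 Completing the proof

**The output model.** Let $\dashv$ be an end symbol. For a nonempty string $u$ of length at most $D$, put
$$F_k(u)=\sum_{j=0}^{D-|u|}p(u*^j)[k],\qquad F_k(u{\dashv})=p(u)[k].$$
Conditional on $Y=k$ and $|X|\le D$, the next-symbol law after a prefix $u$ is proportional to $(F_k(ua))_a$. Here $a$ ranges over the terminals and $\dashv$, and impossible continuations have value zero.

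Define $\tilde F_k(u)$ and $\tilde F_k(u{\dashv})$ in the same way, using the positive part of $\tilde p$ when $u$ is good and zero when $u$ is bad. The model $\hat p$ normalizes $(\tilde F_k(ua))_a$. If this vector is zero, it emits $\dashv$.

**Its error.** For nonnegative vectors $F,\tilde F$, the TV distance between their normalizations is at most $\|F-\tilde F\|_1/\|F\|_1$. The same bound holds for any default law when $\tilde F=0$. Coupling the two processes one symbol at a time gives
$$\sum_k\Pr(Y=k,|X|\le D)\ \mathrm{TV}\big(\hat p(\cdot|k),\,p^*(\cdot\mid k,|X|\le D)\big)\le\sum_{k,u,a}|F_k(ua)-\tilde F_k(ua)|.$$
Good strings contribute at most $2D^3\sqrt K\eta$, by Lemma A.2. A string with a bad prefix is bad, so bad strings contribute at most $(D+1)\Pr(|X|\le D,\ X\text{ bad})$.

By Lemma A.4, the total is $\lesssim\theta$. It is at most $\varepsilon$ once $c_0$ is large enough. By convexity of TV, removing the conditioning adds at most $\Pr(|X|>D)$.

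**Samples and time.** By Lemma A.1, the algorithm makes at most $N=\Lambda^{O(1)}H$ estimates. Each is the mean of a random vector in the unit ball, computed from fresh samples. Conditional on the past, $O(\zeta^{-2}\log(2N/\delta))$ samples give accuracy $\zeta/2$ except with probability $\delta/N$. A union bound justifies the accuracy assumption. The total is at most $\Lambda^c\varepsilon^{-9}\log(2/\delta)$ for large $c$, and Section A.2 gives polynomial running time.

Changing the sampling distribution by $\zeta/8$ in TV changes each expectation by at most $\zeta/2$. Since $\zeta/8\ge\Lambda^{-c}\varepsilon^5$ for large $c$, the robustness claim follows. ∎

## Appendix B. Proof of Theorem 3.3

**The families.** Fix $\xi\in\{0,1\}^d$. The nonterminals are $(1,0)$ and the pairs $(i,b)$ with $2\le i\le d+1$ and $b\in\{0,1\}$. For $i\le d$ and each bit $x$, the rule
$$(i,b)\to x\,(i+1,\ b\oplus\xi_ix)$$
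has probability $1/2$. The nonterminal $(d+1,b)$ emits $b$ with probability $0.9$ and $1-b$ otherwise. Thus $(i,b)$ generates uniform bits $x_i,\dots,x_d$, followed by a noisy copy of $b\oplus\bigoplus_{j\ge i}\xi_jx_j$.

There is one source for each nonterminal $B$, and labels are uniform. The source starts from $B$ with probability $1/2$ and from $(1,0)$ otherwise. Hence
$$\Phi=\frac{\mathrm{Id}+\mathbf 1e_1^\top}{2K},\qquad\Phi^{-1}=K(2\,\mathrm{Id}-\mathbf 1e_1^\top),$$
and $\|\Phi^{-1}\|\le3r^{3/2}$.

**Simulating the data.** In task 1, the learner chooses at most $h=\lfloor K^{1-a}\rfloor$ sources. Take $h+1$ disjoint intervals of $[d]$, each of length $\ell=\lfloor d/(h+1)\rfloor=d^{\Omega(1)}$. The start index of a source splits at most one interval. So some interval is wholly present or wholly absent in every string from the chosen sources.

Place an $\ell$-dimensional LPN secret on that interval and set the rest of $\xi$ to zero. A string containing the interval can be generated from one LPN sample. The other strings do not depend on the secret.

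In task 2, the start symbols $(i,0)$ and $(i,1)$ have equal pooled weight for $i\ge2$. Strings shorter than $d+1$ are therefore uniform given their length. Strings of length $d+1$ are $d$-dimensional LPN samples. So the data can again be simulated.

**The distinguisher.** In both tasks, the target $P$ gives probability at least $1/2$ to strings of length $d+1$, and all of them come from $(1,0)$. Given the learned model $q$, predict the last bit after $x\in\{0,1\}^d$ by comparing $q(x0)$ with $q(x1)$.

Each $x$ whose prediction differs from $\langle\xi,x\rangle$ contributes at least $0.4\cdot2^{-d}$ to $\|P-q\|_1$. If $\mathrm{TV}(P,q)\le1/20$, at most a quarter of all $x$ are of this kind. The prediction then agrees with a fresh noisy label with probability at least $0.7$.

If the supplied labels are uniform, any predictor agrees with a fresh label with probability $1/2$. Running the learner and the evaluation within their time bounds, and testing agreement on $d$ fresh samples, distinguishes the two cases with advantage $1/10-o(1)$. This contradicts LPN. ∎

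## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4.1

It suffices to use the first $r$ sources. Fix $k\le r$, condition on the other $r-1$ vectors, and let $v$ be a unit vector orthogonal to them. Write $\pi_k=g/\|g\|_1$, where $g$ has independent standard exponential entries. Then
$$\langle v,\phi_k\rangle=\frac{\langle v',g\rangle}{\|g\|_1},\qquad v'=\lambda v+(1-\lambda)\langle v,\phi_k^\circ\rangle\mathbf 1.$$
Since $\langle v',\phi^\circ_k\rangle=\langle v,\phi^\circ_k\rangle$, we have $\lambda\|v\|_\infty\le2\|v'\|_\infty$. Hence $\langle v',g\rangle$ has density at most $2\sqrt r/\lambda$.

Each of the events $|\langle v',g\rangle|<\lambda\delta/(8r^{3/2})$ and $\|g\|_1>2r^2/\delta$ therefore has probability at most $\delta/(2r)$, the second by Markov's inequality. With probability at least $1-\delta$, each of the $r$ vectors is at distance at least $\lambda\delta^2/(16r^{7/2})$ from the span of the others.

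Consider the square matrix with these rows. The column norms of its inverse are the reciprocals of these distances. Its smallest singular value is thus at least $\lambda\delta^2/(16r^4)$. Dividing by $K$ gives the claim. ∎

### C.2 Proof of Proposition 4.2

Put $\varepsilon_0=\varepsilon/(4\sqrt K)$ and $\mu=\varepsilon_0\sigma/K$. Let $q_k=\hat p(\cdot|k)$, let $\bar q$ be their average, and let $h(x)=(q_k(x)/(K\bar q(x)))_k$. This is a probability vector wherever $\bar q(x)>0$.

A new source with start distribution $\phi$ has law $P(x)=\langle\lambda,p(x)\rangle$, where $\lambda=(\Phi^+)^\top\phi$ and $\|\lambda\|\le1/\sigma$. With $v_k=K\lambda_kp_Y^*(k)$, we get
$$\|P-\bar q\,\langle v,h\rangle\|_1\le2\varepsilon_0,\qquad\|v\|_1\le K/\sigma.$$

**A well-conditioned basis.** For nonzero vectors $a_i$ spanning $\mathbb R^K$, the $\ell_1$ Lewis weights are the positive numbers satisfying $l_i^2=a_i^\top(\sum_ja_ja_j^\top/l_j)^{-1}a_i$. They exist and can be approximated within a factor $1.1$ in polynomial time (Cohen and Peng, 2015). Given approximations $\tilde l_j$, put
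$$W=\Big(\sum_ja_ja_j^\top/\tilde l_j\Big)^{-1/2},\qquad\Gamma(a)=\frac{Wa(Wa)^\top}{\|Wa\|}.$$
Then $\|Wa_i\|$ is within a factor $1.1^{3/2}$ of $\tilde l_i$, so $\frac12\mathrm{Id}\preceq\sum_i\Gamma(a_i)\preceq2\,\mathrm{Id}$.

Draw $x_1,\dots,x_N$ from $\bar q$, which costs no real data. Apply this construction to the vectors $h(x_i)/N$ and $\mu e_1,\dots,\mu e_K$. Let $\hat G$ be the resulting sum of $\Gamma$'s, and let
$$G=\mathbb E_{\bar q}\,\Gamma(h)+\mu\sum_k\Gamma(e_k).$$
Taking the trace of $\hat G$ shows $\|W\|\le2K/\mu$. The map $z\mapsto zz^\top/\|z\|$ is $3$-Lipschitz. Hoeffding's inequality over a net of such matrices $W$ therefore gives $\|G-\hat G\|\le\varepsilon_0$ with probability $0.95$, for polynomial $N$. On this event, $\frac14\mathrm{Id}\preceq G\preceq3\,\mathrm{Id}$.

**The estimator.** Put $U(x)=Wh(x)/\|Wh(x)\|$, with $U(x)=0$ where $\bar q(x)=0$. For $\alpha=W^{-1}v$,
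$$\|G\alpha-\mathbb E_PU\|\le2\varepsilon_0+\mu\|v\|_1\le3\varepsilon_0,$$
so $\|\alpha\|\le7$.

Let $\bar U$ be the average of $U$ over $m$ strings from the new source, and put $\hat\alpha=\hat G^{-1}\bar U$. Since $\mathbb E\|\bar U-\mathbb E_PU\|^2\le1/m$, with probability $0.95$ we have $\|\hat\alpha-\alpha\|=O(\varepsilon_0+m^{-1/2})$. By Cauchy–Schwarz,
$$\mathbb E_{\bar q}|\langle Wh,\hat\alpha-\alpha\rangle|\le\sqrt{\operatorname{tr}G}\,\sqrt{(\hat\alpha-\alpha)^\top G(\hat\alpha-\alpha)}=O\big(\varepsilon+\sqrt{K/m}\big).$$
For $m=\lceil K/\varepsilon^2\rceil$, the function $\bar q\,\langle Wh,\hat\alpha\rangle$ is within $O(\varepsilon)$ of $P$ in $\ell_1$. So is its normalized positive part, which is the output. ∎
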